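# A Short Proof of the Efficiency of Innovated Scalable Estimation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The innovated scalable efficient estimation (ISEE) of Fan and Lv estimates a large precision matrix by the sample covariance matrix of rescaled regression residuals. Its theory rests on an entrywise error bound, originally derived from oracle inequalities for the scaled Lasso and a cone invertibility condition. We give an elementary proof that uses no oracle inequality. The key observation is that, for a sparse precision matrix, the cone invertibility factor is exactly the reciprocal of the matrix $L_1$-norm. The error bound then follows by bracketing one matrix product in two ways. The argument removes the main growth restriction on the sparsity level from this bound. We also deduce the graph recovery, graph screening and efficient estimation properties of ISEE under their original assumptions.

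*MSC subject classifications.* Primary 62H12, 62F12; secondary 62J07.

*Key words and phrases.* Gaussian graphical model, precision matrix, scaled Lasso, cone invertibility factor.

## 1. Introduction

Many networks of scientific interest have far more nodes than observations. For Gaussian data the links of the network are the nonzero off-diagonal entries of the precision matrix $\Omega$. An entrywise error bound for an estimator of $\Omega$ therefore tells us both which links can be found and how well their strengths can be measured.

Most estimators of $\Omega$ either penalize the likelihood, as in [14], or solve one sparse problem for each node, as in [3, 7, 10]. The ISEE of Fan and Lv [4] is of the second kind. It uses the scaled Lasso [9] to estimate the transformed observation $\Omega x$, whose covariance matrix is $\Omega$. The main result of [4], Theorem 1 there, bounds the entrywise error by $O(K^\alpha\lambda)$. Here $K$ bounds the degrees, $\lambda$ is the penalty level, and $K^\alpha$ controls the reciprocal of a cone invertibility factor $F_\infty$. The theorem assumes that $K^{1+\alpha}\lambda=o(1)$.

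In this paper we prove that theorem from two textbook tail bounds. We show that $F_\infty^{-1}$ is the matrix $L_1$-norm $\kappa$ of $\Omega$, so the target rate is $\kappa\lambda$. At this rate the $L_1$-errors of the regressions need not be small. It is enough that the fitted coefficient vectors have $L_1$-norm $O(\kappa)$, which follows directly from their definition. As a result, the bound holds whenever $\kappa\lambda$ is below a constant.

Section 2 describes ISEE and relates our argument to earlier ones. Section 3 states the results, and Section 4 comments on them. The proofs are in the appendices; Sections A.1 and B together contain the whole proof of the main theorem.

## 2. ISEE in matrix form

### 2.1. Model setting

Let the $n\times p$ matrix $X$ have independent $N(0,\Sigma)$ rows and columns $X_1,\dots,X_p$. Put $\Omega=(\omega_{jk})=\Sigma^{-1}$ and $\widehat\Sigma=n^{-1}X^TX$. On $\mathbb R^n$ we use $\langle y,z\rangle=n^{-1}y^Tz$ and $\|y\|_n=\langle y,y\rangle^{1/2}$. For a matrix $P$, let $\|P\|_\infty$ be its largest absolute entry and $\|P\|_1$ the largest $L_1$-norm of a column. Define
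$$
\kappa=\|\Omega\|_1,\qquad w_k=\|X_k\|_n,\qquad \|b\|_w=\sum_k w_k|b_k|.
$$

Fix a partition of the nodes into blocks of size at most a constant $a$, and let $A(j)$ be the block containing $j$. Write $\operatorname{bd}(P)$ for the block-diagonal part of $P$, and set
$$
D=\operatorname{bd}(\Omega),\qquad B=(b_1,\dots,b_p)=\Omega D^{-1}.
$$
Then $\operatorname{bd}(B)=I$, and $\Sigma B=D^{-1}$ is block diagonal. Hence the Gaussian vector $Xb_j$ is independent of $X_k$ for every $k\notin A(j)$. It is the error vector in the regression of $X_j$ on those columns.

### 2.2. Estimation procedure by ISEE

Following the convention of [4], rates and probabilities are expressed through $q=\max(p,n)$. The penalty level is
$$
\lambda=(1+\varepsilon)\{2\delta(\log q)/n\}^{1/2}
$$
for constants $\delta\ge2$ and $\varepsilon>0$. ISEE regresses each $X_j$ on the columns outside $A(j)$ by the scaled Lasso with weights $w_k$. The scaled Lasso loss $\|r\|_n^2/(2\sigma)+\sigma/2$ has infimum $\|r\|_n$ over $\sigma>0$. So the residual vector is $X\widehat b_j$, where
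$$
\widehat b_j\in\arg\min\big\{\|Xb\|_n+\lambda\|b\|_w:\ b\text{ agrees with }e_j\text{ on }A(j)\big\} \tag{1}
$$
and $e_j$ is the $j$th coordinate vector. Any minimizer may be used.

With $\widehat B=(\widehat b_1,\dots,\widehat b_p)$, define
$$
\widehat G=\widehat B^T\widehat\Sigma\widehat B,\qquad \widehat D=\{\operatorname{bd}(\widehat G)\}^{-1},\qquad \widehat X=X\widehat B\widehat D.
$$
The initial ISEE estimator is
$$
\widehat\Omega_{\rm ini}=n^{-1}\widehat X^T\widehat X=\widehat D\widehat G\widehat D. \tag{2}
$$

Two further estimators are built from (2).

a) (*Recovery of graph*) Let $\widehat\Omega_g=T_\tau(\widehat\Omega_{\rm ini})$, where $T_\tau$ sets the entries of absolute value less than $\tau$ to zero.

b) (*Estimation of link strength*) Replace each nonzero entry $(j,k)$ of $\widehat\Omega_g$ with $A(j)\ne A(k)$ by the $(j,k)$ entry that $\widehat D$ would have if $\{j,k\}$ were a block. Call the result $\widehat\Omega_{\rm ISEE}$.

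To choose $\tau$ by cross-validation, the rows of $\widehat X$ are split into parts of sizes $n_1$ and $n_2$, independently of the data, a fixed number $N_1$ of times. Let $\widehat\Omega^{1,\nu}$ and $\widehat\Omega^{2,\nu}$ be the uncentered sample covariance matrices of the parts of split $\nu$. One minimizes
$$
R(\tau)=N_1^{-1}\sum_{\nu=1}^{N_1}\big\|T_\tau(\widehat\Omega^{1,\nu})-\widehat\Omega^{2,\nu}\big\|_F^2
$$
over $\tau\geq0$. As in [4], ties are resolved downward: $\widehat\tau$ is the infimum of the minimizers.

### 2.3. Comparisons with existing analyses

The proof in [4] takes $L_1$ and prediction oracle inequalities from [8] and an $L_\infty$ oracle inequality from [13]. It transfers cone invertibility from the population to each sample design, and then bounds the nine terms in an expansion of each off-diagonal block of (2). None of these steps is needed here. We also avoid treating the errors of different blocks as independent, as the arXiv version of [4] does. Their covariance matrix $D^{-1}\Omega D^{-1}$ need not be block diagonal.

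The closest argument to ours is that of Cai, Liu and Luo for CLIME [3, Theorem 6]. From it we take the idea of combining an approximate inverse relation with an $L_1$ bound on the estimator itself. The matrix $L_1$-norm plays a similar role in the sup-norm Lasso bounds of van de Geer [11].

For blocks of size one, the matrix form (1) is that of Sun and Zhang [10]. In that setting Janková and van de Geer [5, 6] expand a quadratic form like (2), using the optimality conditions and the smallness of $\Omega\widehat\Sigma-I$. We use both devices, but not the $L_1$ oracle inequality on which their expansion relies. The use of self-normalized correlations and convexity in (9) below is due to Belloni, Chernozhukov and Wang [2]. The thresholding arguments for Theorem 2 follow [4].

## 3. Asymptotic efficiency of ISEE

### 3.1. Technical conditions

The following are the two conditions of [4].

**Condition 1.** The eigenvalues of $\Omega$ lie in $[M^{-1},M]$ for a constant $M\ge1$. Each row of $\Omega$ has at most $K$ nonzero off-diagonal entries, where $1\le K\le c_0n/\log q$ and $c_0>0$ is a sufficiently small constant.

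**Condition 2.** For some constants $0\le\alpha\le1/2$ and $\xi>1$ and some positive integer $s$ of the order of $K$, the factor
$$
F_\infty=\inf\left\{\frac{\|\Sigma u\|_\infty}{\|u\|_\infty}:\ \|u_{S^c}\|_1\le\xi\|u_S\|_1\ne0\text{ for some }S\text{ with }|S|\le s\right\} \tag{3}
$$
satisfies $F_\infty^{-1}=O(K^\alpha)$.

**Proposition 1.** *Assume Condition 1 and let $\xi\ge1$. If $s\ge K+1$, then*
$$
F_\infty^{-1}=\kappa.
$$
*If $1\le s\le K$, then $F_\infty^{-1}\le\kappa\le\{1+3M^2(K+1)/s\}F_\infty^{-1}$.*

Thus Condition 2 is equivalent to $\kappa=O(K^\alpha)$. The cardinality bound $s$ is written as $O(K)$ in [4], and the second assertion serves only to show that the implied constant is immaterial. The easy inequality $F_\infty^{-1}\le\kappa$ is contained in the proof of Proposition 1 of [4]. We have not found the reverse inequality in the literature.

### 3.2. Main results

Our first result contains Theorem 1 of [4].

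**Theorem 1.** *Let the eigenvalues of $\Omega$ lie in $[M^{-1},M]$. There are constants $c_1,C_1>0$, depending only on $M$, $a$ and $\varepsilon$, with the following property. If $\kappa\lambda\le c_1$, then with probability at least $1-8q^{2-(1+\varepsilon)\delta}$ the estimator (2) is well defined and*
$$
\|\widehat\Omega_{\rm ini}-\Omega\|_\infty\le C_1\kappa\lambda.
$$
*In particular, under Conditions 1–2, with probability $1-o\{q^{-(\delta-2)}\}$,*
$$
\|\widehat\Omega_{\rm ini}-\Omega\|_\infty=O(K^\alpha\lambda).
$$

The first assertion requires no sparsity, and the second does not require $K^{1+\alpha}\lambda=o(1)$. With that assumption restored, we obtain Theorem 2 of [4].

**Theorem 2.** *Assume Conditions 1–2 and $K^{1+\alpha}\lambda=o(1)$. Fix $0<c\le1/3$, and suppose that*
$$
\omega_0=\min\{|\omega_{jk}|:\omega_{jk}\ne0\}\ge\omega_0^*=CK^\alpha\lambda
$$
*for a sufficiently large constant $C$. With probability $1-o\{q^{-(\delta-2)}\}$, all of the following hold.*

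a) (Graph recovery) *$\operatorname{supp}(\widehat\Omega_g)=\operatorname{supp}(\Omega)$ for every $\tau\in[c\omega_0^*,\,\omega_0-c\omega_0^*]$.*

b) (Graph screening) *$\operatorname{supp}(\Omega)\subset\operatorname{supp}(\widehat\Omega_g)$ for $\tau=\widehat\tau$, provided that $n_1$ and $n_2$ are of the same order.*

c) (Efficient estimation) *$\|\widehat\Omega_{\rm ISEE}-\Omega\|_\infty=O(\lambda)$ for the thresholds in parts a and b.*

## 4. Discussions

The cone in Condition 2 appears to make that condition weaker than a bound on $\|\Omega\|_1$. Proposition 1 shows that for sparse precision matrices it does not. This is why the initial ISEE estimator can be analyzed as simply as CLIME. Sparsity enters the analysis of the regressions only in Theorem 2, where $K^{1+\alpha}\lambda=o(1)$ turns their entrywise error bound into $L_1$-consistency. We have not examined whether that assumption can be removed from Theorem 2 as well.

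## Appendix A: Proofs of main results

We use two standard inequalities, valid for $0<t<1$. If $\chi_m^2$ is chi-square with $m$ degrees of freedom and $\theta$ is uniform on the unit sphere of $\mathbb R^n$, then
$$
P(|\chi_m^2/m-1|>t)\le2e^{-mt^2/8},\qquad P(|\theta_1|>t)\le2e^{-nt^2/2}. \tag{4}
$$
See [12, Example 2.11] and [1, Lemma 2.2].

Let $(Y_i,Z_i)$, $i\le m$, be independent copies of a centered Gaussian pair $(Y,Z)$ with variances at most $M$. We have $4YZ=(Y+Z)^2-(Y-Z)^2$, and the variances of $Y\pm Z$ sum to at most $4M$. So the first bound in (4) gives
$$
P\Big(\Big|m^{-1}\sum_{i}Y_iZ_i-E(YZ)\Big|>Mt\Big)\le4e^{-mt^2/8}. \tag{5}
$$

### A.1. Proof of Theorem 1

Put $\rho=(1+\varepsilon)^{-1/2}<1$ and take $c_1\le1/(4M)$. Since $\kappa\ge M^{-1}$, we have $\lambda\le1/4$. Implied constants in this proof depend only on $M$, $a$ and $\rho$.

*Part 1. The event.* Consider the inequalities
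$$
\|\Omega\widehat\Sigma-I\|_\infty\le2M\lambda,\qquad (2M)^{-1}\le w_k^2\le2M\quad\text{for all }k, \tag{6}
$$
$$
|\langle X_k,Xb_j\rangle|\le\rho\lambda\,w_k\|Xb_j\|_n\quad\text{for all }j\text{ and all }k\notin A(j). \tag{7}
$$
For (6), apply (5) and the first bound in (4) with $t=2\lambda$. In (7), $Xb_j$ is a spherical Gaussian vector independent of $X_k$, so the cosine of the angle between them is distributed as $\theta_1$. By the union bound, (6) and (7) hold outside an event of probability at most
$$
(4p^2+2p)e^{-n\lambda^2/2}+2p^2e^{-n\rho^2\lambda^2/2}\le8q^{2-(1+\varepsilon)\delta}.
$$
The rest of the proof is deterministic, given (6), (7) and the almost sure fact that $Xb_j\ne0$.

*Part 2. Two consequences of optimality.* Let $\Gamma=\operatorname{bd}(\widehat\Sigma\widehat B)$. We claim that
$$
\|\widehat\Sigma\widehat B-\Gamma\|_\infty=O(\lambda),\qquad \|\widehat B\|_1=O(\kappa). \tag{8}
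$$

Comparing $\widehat b_j$ with $e_j$ in (1) gives $\|X\widehat b_j\|_n\le w_j$. For $k\notin A(j)$, first-order optimality in the directions $\pm e_k$ gives
$$
|(\widehat\Sigma\widehat B)_{kj}|=|\langle X_k,X\widehat b_j\rangle|\le\lambda w_k\|X\widehat b_j\|_n\le2M\lambda,
$$
which is also true if $X\widehat b_j=0$. This is the first claim.

Next, $u_j=\widehat b_j-b_j$ vanishes on $A(j)$. By the Cauchy–Schwarz inequality and (7),
$$
\|X\widehat b_j\|_n\ge\frac{\langle Xb_j+Xu_j,\,Xb_j\rangle}{\|Xb_j\|_n}\ge\|Xb_j\|_n-\rho\lambda\|u_j\|_w.
$$
Comparing $\widehat b_j$ with $b_j$ in (1) therefore gives
$$
\|\widehat b_j\|_w\le\|b_j\|_w+\rho\|u_j\|_w. \tag{9}
$$
By the triangle inequality, $(1-\rho)\|\widehat b_j\|_w\le(1+\rho)\|b_j\|_w$. The second claim follows from (6) and $\|B\|_1\le aM\kappa$.

*Part 3. One product, bracketed in two ways.* Write $P\approx Q$ if $\|P-Q\|_\infty=O(\kappa\lambda)$. We use Hölder's inequality,
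$$
\|PQ\|_\infty\le\min\big(\|P\|_\infty\|Q\|_1,\ \|P^T\|_1\|Q\|_\infty\big).
$$
In particular, $\|PQ\|_\infty\le a\|P\|_\infty\|Q\|_\infty$ if either factor is block diagonal. So two relations $\approx$ between matrices with bounded entries can be multiplied whenever one of them relates block-diagonal matrices. Note that $\kappa\lambda\le1$ and that the entries of $\Omega$, $D$ and $D^{-1}$ are at most $M$ in absolute value.

By (6) and (8),
$$
\widehat B\approx(\Omega\widehat\Sigma)\widehat B=\Omega(\widehat\Sigma\widehat B)\approx\Omega\Gamma.
$$
Taking block-diagonal parts gives $I\approx D\Gamma$. Hence
$$
\Gamma\approx D^{-1},\qquad \widehat B\approx\Omega D^{-1}=B. \tag{10}
$$
Using (8) once more,
$$
\widehat G=\widehat B^T(\widehat\Sigma\widehat B)\approx\widehat B^T\Gamma\approx D^{-1}\Omega D^{-1}.
$$

In particular $\operatorname{bd}(\widehat G)\approx D^{-1}$. The blocks have size at most $a$, so for small enough $c_1$ the eigenvalues of $\operatorname{bd}(\widehat G)$ are at least $(2M)^{-1}$. Thus $\widehat D$ exists and has bounded entries, and $\widehat D-D=\widehat D(D^{-1}-\widehat D^{-1})D\approx0$. We conclude that
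$$
\widehat\Omega_{\rm ini}=\widehat D\widehat G\widehat D\approx D(D^{-1}\Omega D^{-1})D=\Omega,
$$
which is the first assertion.

Under Condition 1, the Cauchy–Schwarz inequality gives $\kappa\le M(K+1)^{1/2}$. Hence $\kappa\lambda\le2M(1+\varepsilon)(\delta c_0)^{1/2}\le c_1$ for small $c_0$. Condition 2 and Proposition 1 give $\kappa=O(K^\alpha)$, and the second assertion follows. ∎

### A.2. Proof of Theorem 2

By Proposition 1, $K\kappa\lambda=o(1)$. We may assume $a\ge2$. To cover the refinement step, we consider the given partition together with every partition that consists of one pair and otherwise of singletons.

*Part 1. The event.* Let $J$ be the whole sample or one of the parts used in cross-validation. Let $\widehat\Sigma_J$ be its uncentered sample covariance matrix, and put $\Delta_J=\widehat\Sigma_J-\Sigma$. Apply (5) with $t$ a large constant multiple of $\lambda$. With the required probability, for all these $J$,
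$$
\|\Delta_J\|_\infty+\|\Omega\Delta_J\|_\infty+\|\Omega\Delta_J\Omega\|_\infty=O(\lambda). \tag{11}
$$

We next show that (7) holds for all our partitions at once, with $\rho'=(1+\rho)/2$ in place of $\rho$. Let $Z_j$ be the $j$th column of $X\Omega$. If $A(j)=\{j\}$, then $Xb_j$ is a multiple of $Z_j$. If $A(j)=\{j,k\}$, it is a multiple of $Z_j-t_{jk}Z_k$, where $t_{jk}=\omega_{jk}/\omega_{kk}$.

Since $\sum_k\omega_{jk}^2\le M^2$, at most $pM^2\log^2q$ ordered pairs have $|\omega_{jk}|>1/\log q$. By (4), inequality (7) holds for these pairs, for all singletons and for the given blocks, outside an event of probability
$$
O\{q^{2-(1+\varepsilon)\delta}\log^2q\}=o\{q^{-(\delta-2)}\}.
$$
For the other pairs, $|t_{jk}|\le M/\log q=o(1)$. Also $\|Z_j\|_n^2=\omega_{jj}+O(\lambda)$ by (11). For large $n$ and all $i\notin\{j,k\}$, the singleton bounds then give
$$
|\langle X_i,Z_j-t_{jk}Z_k\rangle|\le\rho\lambda w_i\big(\|Z_j\|_n+|t_{jk}|\,\|Z_k\|_n\big)\le\rho'\lambda w_i\|Z_j-t_{jk}Z_k\|_n.
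$$
We intersect these events with (6). Parts 2 and 3 of Section A.1 then apply, with $\rho'$, uniformly over our partitions.

*Part 2. Diagonal blocks and subsamples.* The support $S$ of $b_j$ has at most $a(K+1)$ elements, and
$$
\|\widehat b_j\|_w\ge\|b_j\|_w+\|u_j\|_w-2\|(u_j)_S\|_w.
$$
With (9) and (10), this gives $(1-\rho')\|u_j\|_w\le2\|(u_j)_S\|_w=O(K\kappa\lambda)$. Hence $U=\widehat B-B$ satisfies $\|U\|_1=o(1)$.

Now write
$$
\widehat G=B^T\widehat\Sigma B+U^T(\widehat\Sigma\widehat B)+(\widehat\Sigma B)^TU.
$$
By (11), the first term is $D^{-1}\Omega D^{-1}+O(\lambda)$ entrywise. Since $\operatorname{bd}(U)=0$, the diagonal blocks of the other two terms involve only off-block entries of $\widehat\Sigma\widehat B$ and $\widehat\Sigma B$. These entries are $O(\lambda)$ by (8) and (11). Thus $\|\operatorname{bd}(\widehat G)-D^{-1}\|_\infty=O(\lambda)$, and inverting as before gives
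$$
\|\widehat D-D\|_\infty=O(\lambda) \tag{12}
$$
for all our partitions.

Moreover, $\widehat B=\Omega D^{-1}+U$ and (11) give $\|\widehat B^T\Delta_J\widehat B\|_\infty=O(\lambda)$ for every $J$. So each matrix $\widehat\Omega^{i,\nu}=\widehat D\widehat B^T\widehat\Sigma_J\widehat B\widehat D$ is within $O(\lambda)$ of $\widehat\Omega_{\rm ini}$ entrywise.

*Part 3. Thresholding.* For large $C$, every entry of $\widehat\Omega_{\rm ini}$ and of each $\widehat\Omega^{i,\nu}$ now has error less than $c\omega_0^*$. In each of these matrices, a threshold $\tau\ge c\omega_0^*$ removes all entries outside $\operatorname{supp}(\Omega)$. A threshold $\tau\le\omega_0-c\omega_0^*$ retains all entries inside it. This proves part a.

As $\tau$ increases beyond $c\omega_0^*$, only entries in $\operatorname{supp}(\Omega)$ can be removed from $T_\tau(\widehat\Omega^{1,\nu})$. Each removal changes a squared difference in $R$ from at most $(2c\omega_0^*)^2$ to at least $\{(1-c)\omega_0^*\}^2$. Since $c\le1/3$, the step function $R$ is nondecreasing on $[c\omega_0^*,\infty)$. Hence $\widehat\tau\le c\omega_0^*$, which proves part b.

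For the thresholds in parts a and b, every removed entry has true value zero. Every other entry of $\widehat\Omega_{\rm ISEE}$ belongs to a diagonal block of $\widehat D$ for one of our partitions, because $\operatorname{bd}(\widehat\Omega_{\rm ini})=\widehat D$. Part c follows from (12). ∎

## Appendix B: Proof of Proposition 1

For every $u$ we have $\|u\|_\infty=\|\Omega\Sigma u\|_\infty\le\kappa\|\Sigma u\|_\infty$. Thus $F_\infty^{-1}\le\kappa$.

For the converse, choose a row $j$ of $\Omega$ with $L_1$-norm $\kappa$, and let $S$ be its support, so that $1\le|S|\le K+1$. Let $z$ minimize $z^T\Omega z$ over the following face of the cube:
$$
\mathcal Q=\{z\in[-1,1]^p:\ z_k=\operatorname{sgn}(\omega_{jk})\text{ for all }k\in S\}.
$$
Put $v=\Omega z$. Then $\|\Sigma v\|_\infty=1$ and $v_j=\kappa$. Let $z'\in\mathcal Q$ have $z'_k=-\operatorname{sgn}(v_k)$ for $k\notin S$. First-order optimality gives $v^T(z'-z)\ge0$, so
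$$
|S|/M\le z^T\Omega z=v^Tz\le v^Tz'\le\|v_S\|_1-\|v_{S^c}\|_1. \tag{13}
$$
If $s\ge|S|$, and in particular if $s\ge K+1$, then $v$ is admissible in (3). Hence $F_\infty^{-1}\ge\kappa$, which proves the identity.

It remains to treat $s<|S|$. Comparing $z$ with the point of $\mathcal Q$ that vanishes off $S$ gives $\|v\|_2^2\le Mz^T\Omega z\le M^2(K+1)$. By (13), $\|v\|_1\le2\|v_S\|_1\le2M(K+1)$. Repeating the construction with a subset $T\subset S$ of size $s$ gives a vector $h$ with
$$
\|\Sigma h\|_\infty=1,\qquad \|h_T\|_1-\|h_{T^c}\|_1\ge s/M.
$$
For $t=3M^2(K+1)/s$ we have $ts/M>\|v\|_1$. Both vectors $th\pm v$ are therefore admissible in (3) with the set $T$, and
$$
\kappa\le\|v\|_\infty\le\max_{\pm}\|th\pm v\|_\infty\le(t+1)F_\infty^{-1}.
$$
This completes the proof. ∎
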